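# Self-training under general staleness: A sharp learning-rate threshold, collapse, and benefits of older data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study REINFORCE without importance weights when each batch may come from any mixture of past checkpoints. Wang et al. (2026) proved that, on softmax bandits, periodic synchronization tolerates any amount of staleness at a fixed learning rate. Analyses of asynchronous training and replay instead shrink the learning rate as the data get older. For general smooth policies and nonnegative rewards, we show that one number reconciles these pictures: the *effective lag* $\Lambda$, the $\ell_1$ distance from the survival function of the rollout age to the convex sequences. There are three main findings.

1. The reciprocal of the largest learning rate that is safe on every problem equals $\beta\Lambda$, up to an additive constant independent of the ages. Here $\beta$ is the sensitivity of the update to the rollout policy. Above $1/(\beta\Lambda)$, the reward can fall permanently from nearly 1 to nearly 0.
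2. Older data can be safer. Feeding a pipeline with lag $\ell$ into a long buffer of length $W$ reduces $\Lambda$ from $\Theta(\ell)$ to $\Theta(\ell^2/W)$. Under gradient domination, a buffer reduces the cost of accuracy $\epsilon$ from order $\ell/\epsilon$ to $\tilde O(1/\epsilon+\ell/\sqrt\epsilon)$.
3. On softmax bandits, bounded ages with small effective lag give global convergence. Bounded ages alone do not: they can hold the policy at the worst of three arms almost all the time.

## 1 Introduction

REINFORCE (Williams, 1992) trains a policy on its own outputs, weighted by their rewards. In post-training large language models, those outputs usually come from an earlier version of the model. Two lines of work give conflicting accounts of what this costs.

(1) Self-training methods such as STaR (Zelikman et al., 2022) and ReST (Gulcehre et al., 2023) refresh their data rarely and use no off-policy correction. Wang et al. (2026) model them by RE($S$), which refreshes the rollout policy every $S$ steps. For softmax bandits they prove global convergence with a learning rate independent of $S$.

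(2) For asynchronous pipelines and replay buffers, staleness is treated as a source of instability. The guarantee of Arnal et al. (2026) needs a learning rate inversely proportional to the age of the buffer. Song et al. (2026) observe a similar inverse law experimentally for GRPO.

Which patterns of staleness are harmless, and what exactly do the others cost? Does the tolerance of RE($S$) survive beyond tabular policies? Can an unavoidable lag be neutralized without importance weights?

**Contributions and outline.** Section 2 introduces RE($w$), which allows any schedule $w$ of checkpoint mixtures, and defines the effective lag. Section 3 establishes the following.

1. Theorem 3.1: for every smooth policy class, a learning rate set by the effective lag guarantees ascent, with exact or sampled gradients. RE($S$) has effective lag zero for every $S$.
2. Theorem 3.2 and Corollary 3.3: this dependence is sharp, including its leading constant, for every bounded age distribution. If rewards can be negative, the mean age takes the place of the effective lag.
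3. Theorem 3.4: making lagged data older still recovers the on-policy $O(1/\epsilon)$ complexity, for lags up to $\epsilon^{-1/2}/\log(1/\epsilon)$.
4. Theorems 3.5 and 3.6: on softmax bandits, global convergence extends to all bounded-age schedules with small effective lag, but fails for some other bounded-age schedules.

Sections 4 and 5 discuss earlier work and limitations. Complete proofs are in the appendices.

## 2 A high-level understanding of RE($w$) learning dynamics

Let $\mathcal A$ be a finite action set with mean rewards $\mu(a)\in[0,1]$. Let $\pi_\theta(a)>0$ depend smoothly on a parameter vector $\theta$, and put $J(\theta)=\sum_a\pi_\theta(a)\mu(a)$. An action may be a prompt–response pair or a whole trajectory of a finite-horizon MDP, because factors independent of $\theta$ drop out of $\nabla\log\pi_\theta$.

A *schedule* specifies, for each step $t$, a probability vector $(w_{t,j})_{0\le j\le t}$ over the checkpoints so far. Data from checkpoint $j$ have *age* $t-j$.

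> **Algorithm 1: RE($w$).** Input: $\theta_0$, schedule $w$, learning rate $\eta$. For $t=0,1,\dots$:
> 1. Independently for $i=1,\dots,N$, draw $j\sim w_{t,\cdot}$ and take an unused rollout $a_i\sim\pi_{\theta_j}$ with reward $r_i$.
> 2. Set $\theta_{t+1}=\theta_t+\frac\eta N\sum_i r_i\nabla\log\pi_{\theta_t}(a_i)$.

The conditional mean of the update direction is

$$g_t=\sum_{j\le t}w_{t,j}\,g(\theta_t;\theta_j),\qquad g(\theta;\theta')=\sum_a\pi_{\theta'}(a)\mu(a)\nabla\log\pi_\theta(a).$$

The *exact iterates* are $\theta_{t+1}=\theta_t+\eta g_t$. An *age distribution* is the law of an integer random variable $\tau\ge0$ with finite mean. It defines the schedule $j=(t-\tau)_+$.

Consider the reward-weighted divergence

$$D(\theta;\theta')=\sum_a\mu(a)\Big[\pi_\theta(a)-\pi_{\theta'}(a)-\pi_{\theta'}(a)\log\frac{\pi_\theta(a)}{\pi_{\theta'}(a)}\Big].$$

It is nonnegative because $\mu\ge0$, and it satisfies

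$$\nabla_\theta D(\theta;\theta')=g(\theta;\theta)-g(\theta;\theta'),\qquad g(\theta;\theta)=\nabla J(\theta).\tag{1}$$

Thus step $t$ ascends $J(\theta)-\sum_jw_{t,j}D(\theta;\theta_j)$, a lower bound on $J$.

When the schedule reduces the weight of an old checkpoint, this bound rises. Adding weight to the current checkpoint is free, since its divergence is zero. The bound can fall only when a checkpoint gains weight *after* it has become old.

For an age distribution, no checkpoint gains weight beyond age one exactly when the tail $C_i=\Pr(\tau\ge i)$, $i\ge1$, is convex. We therefore define the **effective lag**

$$\Lambda(\tau)=\min\Big\{\sum_{i\ge1}|C_i-M_i|:\ M\in\ell_1,\ \ M_i-2M_{i+1}+M_{i+2}\ge0\text{ for all }i\ge1\Big\}.\tag{2}$$

Taking $M=0$ gives $\Lambda(\tau)\le\mathbb E\tau$. The sequence $M$ need not be the tail of a probability distribution. This freedom is what allows older data to help.

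## 3 In-depth analysis for smooth policies

**Problem setup.** A problem is *$(L,\beta)$-regular* if $g(\theta;\theta')$ is $L$-Lipschitz in $\theta$ and $\beta$-Lipschitz in $\theta'$. The usual assumptions $\|\nabla^2\log\pi_\theta\|\le L$ and $\|\nabla\log\pi_\theta\|\le G$ imply this with $\beta=G^2$. We write

$$\Gamma=\tfrac32(L+\beta),\qquad v_t=\theta_{t+1}-\theta_t.$$

A general schedule has *effective lag at most $\lambda$* if there are numbers $m_{t,j}\ge0$, for $0\le j<t$, such that:

- $m_{t+1,j}\le m_{t,j}$ and $\sum_jm_{t,j}\le2$;
- every row sum and column sum of $X_{t,i}=\big|\sum_{j\le i}(w_{t,j}-m_{t,j})\big|$, for $0\le i<t$, is at most $\lambda$.

Lemma A.1 shows that an age distribution meets this definition with $\lambda=\Lambda(\tau)$. Appendix A.3 verifies the following examples.

| Schedule | Mean age | Effective lag |
|---|---|---|
| RE($S$) | $(S-1)/2$ | $0$ |
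| Ages uniform on $0,\dots,W-1$ | $(W-1)/2$ | $0$ |
| Constant lag $\ell$ | $\ell$ | between $\lfloor\ell/3\rfloor$ and $\ell$ |
| Ages uniform on $\ell,\dots,\ell+W-1$, with $W\ge3\ell$ | $\ell+(W-1)/2$ | $\ell(\ell-1)/(2W)$ |
| RE($S$), checkpoints delivered $\ell\le S$ steps late | $\ell+(S-1)/2$ | at most $\ell$ |

### 3.1 Ascent at a learning rate set by the effective lag

**Theorem 3.1.** Suppose that the problem is $(L,\beta)$-regular and the schedule has effective lag at most $\lambda$. Put $B=\beta\lambda+\Gamma$. Then every sequence $\theta_0,\dots,\theta_T$ satisfies

$$J(\theta_T)-J(\theta_0)\ge\sum_{t<T}\big(\langle g_t,v_t\rangle-B\|v_t\|^2\big).\tag{3}$$

If the batch gradient in Algorithm 1 has conditional variance at most $\sigma^2$, then

$$\mathbb EJ(\theta_T)\ge J(\theta_0)+\eta(1-\eta B)\sum_{t<T}\mathbb E\|g_t\|^2-B\eta^2\sigma^2T.\tag{4}$$

For $\eta B<1$, the exact iterates satisfy $J(\theta_t)\ge J(\theta_0)$ and $\sum_t\|g_t\|^2<\infty$. If the ages are also bounded, or follow an age distribution, then $\nabla J(\theta_t)\to0$.

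*Proof sketch.* Use the lower bound of Section 2 with weights $m$ in place of $w$. Summation by parts bounds the difference between its gradient and $g_t$ by $\beta\sum_iX_{t,i}\|v_i\|$. The row and column conditions control the accumulated error. See Appendix A. ∎

Inequality (3) has the form of the on-policy ascent lemma, with $\beta\lambda$ added to the smoothness constant. It holds for any optimizer.

### 3.2 Two-sided bounds for the largest safe learning rate

The effective lag came from one particular lower bound on $J$. The next theorem shows that no other argument can improve on it.

**Theorem 3.2 (Collapse).** Let $\tau$ be bounded, let $L\ge2\beta>0$, and suppose that $\eta\beta\Lambda(\tau)>1$. For every $\delta>0$ there is an $(L,\beta)$-regular problem, with finitely many actions and one parameter, whose exact iterates satisfy

$$J(\theta_0)\ge1-\delta,\qquad\lim_{t\to\infty}J(\theta_t)\le\delta.$$

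This persists if every update is perturbed arbitrarily by at most a sufficiently small fixed amount. If mean rewards in $[-1,1]$ are allowed, the same holds whenever $\eta\beta\,\mathbb E\tau>1$.

*Proof sketch.* The dual of (2) gives a function $U\ge0$ with $|U''|$ at most about 1 and $\mathbb EU'(\tau)=-\Lambda$. We realize a rescaling of $U(\theta-\theta')$, approximately, as the divergence of a family of almost worthless actions. When the parameter moves at a certain constant speed, stale samples of those actions supply the force needed to maintain that speed. A short rise in reward starts the motion, which then continues down an arbitrarily long gentle slope. See Appendix B. ∎

Call $\eta$ *safe* for $\tau$ if the exact iterates never fall below their initial reward, on any $(L,\beta)$-regular problem. Let $\eta^\star(\tau)$ be the supremum of the safe rates.

**Corollary 3.3.** For every bounded $\tau$ and $L\ge2\beta>0$,

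$$\beta\Lambda(\tau)\ \le\ \frac1{\eta^\star(\tau)}\ \le\ \beta\Lambda(\tau)+\frac32(L+\beta).$$

For mean rewards in $[-1,1]$, the same bounds hold with $\mathbb E\tau$ in place of $\Lambda(\tau)$.

The inverse law between learning rate and age is therefore the right worst-case law for signed weights. For nonnegative weights it can be pessimistic by an unbounded factor.

### 3.3 Benefits of older data

Suppose that a system cannot deliver rollouts younger than $\ell$ steps. Using each rollout on arrival gives $\eta^\star\le1/(\beta\lfloor\ell/3\rfloor)$. Now hold each rollout for an additional time, uniform on $\{0,\dots,\ell^2-1\}$. For $\ell\ge3$ this gives $\eta^\star\ge1/(\Gamma+\beta/2)$. No sample has become fresher and each is still used once, yet the lag has disappeared from the learning rate.

A long buffer also slows the early phase of learning. The next theorem accounts for both effects.

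Let actions be prompt–response pairs under a fixed prompt distribution. Suppose that each prompt has a best response, which beats the others by at least $\Delta>0$. Let $J^\star$ be the reward of always giving that response, and put $d(\theta)=J^\star-J(\theta)$. Assume that

$$\|\nabla\log\pi_\theta(a)\|\le G,\qquad\|\nabla J(\theta)\|\ge\kappa\,d(\theta)\ \text{ whenever }d(\theta)\le d(\theta_0).\tag{5}$$

The second condition is gradient domination. For example, a softmax bandit with $d(\theta_0)<\Delta$ satisfies it with $\kappa=1-d(\theta_0)/\Delta$ (cf. Mei et al., 2020).

**Theorem 3.4.** Suppose that the problem is $(L,\beta)$-regular and satisfies (5). For $\ell\ge1$ and $W\ge2\ell$, take

$$\Pr(\tau\ge i)=(1-1/W)^{(i-\ell)_+},\qquad\eta^{-1}=2\Gamma+8\beta\ell^2/W.$$

Let $A=1+2G/\kappa+16G^2/(\kappa^2\Delta)$. For $0<\epsilon\le1/2$, the exact iterates satisfy $d(\theta_t)\le\epsilon$ whenever

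$$t\ge\frac{64}{\eta\kappa^2\epsilon}+4AW\log\frac1\epsilon.$$

With $W=2\ell/\sqrt\epsilon$, this threshold is $O\big(\epsilon^{-1}+\ell\,\epsilon^{-1/2}\log(1/\epsilon)\big)$, with constants independent of $\ell$ and $\epsilon$.

*Proof sketch.* Geometric forgetting removes a $1/W$ fraction of the stored divergence at each step. If little divergence is stored, (5) forces a large gradient. The two cases give the two terms of the bound. See Appendix C. ∎

For comparison, Theorem 3.5(b) shows that an unbuffered pipeline run at a safe learning rate converges no faster than order $\ell/t$, even on softmax bandits.

### 3.4 Global convergence and its failure for softmax bandits

Now let $\pi_\theta(a)\propto e^{\theta(a)}$ on $K\ge2$ arms with distinct means, arm 1 being the best. Write $\pi_t=\pi_{\theta_t}$ for the exact iterates.

**Theorem 3.5.** Suppose that the ages are bounded.

(a) If the effective lag is at most $\lambda$ and $\eta(\lambda+9/4)<1$, then $\pi_t(1)\to1$ from every initialization.

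(b) For any $\eta>0$, if $\pi_t(1)\to1$, then

$$\frac1{2\eta}\le\liminf_t t\,d(\theta_t)\le\limsup_t t\,d(\theta_t)\le\frac1\eta.$$

Since RE($S$) converges for every $S$, one might expect bounded ages to suffice in (a). They do not.

**Theorem 3.6.** Let $\mu=(1,0.9,0.8)$. For every $\eta\in(0,1]$ and $\epsilon>0$, there are an initialization and a schedule with bounded ages such that $\pi_t(3)\ge1-\epsilon$ on a set of steps of lower density at least $1-\epsilon$.

*Proof sketch.* Suppose that checkpoints near all three vertices of the simplex are available. Train first toward the midpoint of an edge and then toward one of its ends. A suitably timed checkpoint on this path has almost no mass on the third arm. Averaging two such checkpoints reproduces a policy near that vertex, even when its reward is the lowest. All three vertices can thus be renewed indefinitely. See Appendix D. ∎

## 4 Related work

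**Reward-guided self-training.** Reward-weighted likelihood as a lower bound on the reward goes back to Dayan and Hinton (1997); see also Ghosh et al. (2020). Wang et al. (2026) is the closest work and our starting point. It treats periodic synchronization, softmax bandits and exact gradients. Theorem 3.5(a) adapts their argument from monotone logits, which has antecedents in Agarwal et al. (2021). For RE($S$) itself, their theorem allows larger learning rates and tied suboptimal arms.

**Off-policy and asynchronous algorithms.** Analyses of delayed SGD tie the step size to the delays or the number of workers (Stich and Karimireddy, 2020; Koloskova et al., 2022). There the whole gradient is stale, whereas here only the data are. Arnal et al. (2026) report that buffers stabilize training, an effect their bound does not predict. Song et al. (2026) bound the staleness bias of GRPO by $O(S\eta)$ and propose a mean-field model of collapse. Cao et al. (2026) characterize consistent updates for a fixed behavior policy. None of these works identifies the threshold for a general age distribution.

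**Stale surrogates and distributed delays.** Maintaining a sum of old lower bounds is the idea behind incremental EM (Neal and Hinton, 1998) and MISO (Mairal, 2015). The case $\lambda=0$ of Theorem 3.1 is a gradient-step version of it. Convex memory kernels yield Lyapunov functionals in Levin and Nohel (1964), and spreading delays is known to stabilize some oscillators (Atay, 2003). The weighted sum of past steps in Appendix C is a standard device (Hannah and Yin, 2018). To our knowledge, the quantity (2), its exact converse, the resulting speedup and Theorem 3.6 are new.

## 5 Limitations and future work

The threshold is a worst case over $(L,\beta)$-regular problems, and a particular model may tolerate more. In Theorem 3.2, some individual log-probabilities have much larger curvature than the mean update. Narrower classes, such as log-linear policies, could have a different threshold. For time-varying schedules we prove only the sufficient condition. The age bound in Theorem 3.6 is large and depends on $\eta$ and $\epsilon$.

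Our rates concern exact gradients. Inequality (4) allows sampling, but not reuse of rollouts or ages that depend on their content. Clipped and group-normalized objectives are outside the model. We report no experiments, and testing whether shuffle buffers help real self-training systems is a natural next step.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Arnal, Cabannes, Cohen, Kempe, Munos (2026). Efficient RL training for LLMs with experience replay. arXiv:2604.08706.
- Atay (2003). Distributed delays facilitate amplitude death of coupled oscillators. *Phys. Rev. Lett.*
- Cao, Yuan, Xie (2026). Anatomy of off-policy policy gradient. arXiv:2610.25725.
- Dayan, Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Ghosh, Machado, Le Roux (2020). An operator view of policy gradient methods. *NeurIPS*.
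- Gulcehre et al. (2023). Reinforced self-training (ReST) for language modeling. arXiv.
- Hannah, Yin (2018). On unbounded delays in asynchronous parallel fixed-point algorithms. *J. Sci. Comput.*
- Koloskova, Stich, Jaggi (2022). Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*.
- Levin, Nohel (1964). On a nonlinear delay equation. *J. Math. Anal. Appl.*
- Mairal (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*
- Mei, Xiao, Szepesvári, Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Neal, Hinton (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.
- Song et al. (2026). Scaling laws for collapse in asynchronous GRPO. arXiv:2607.01083.
- Stich, Karimireddy (2020). The error-feedback framework: SGD with delayed gradients. *JMLR*.
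- Wang, Chen, Li, Ding (2026). Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- Zelikman, Wu, Mu, Goodman (2022). STaR: Bootstrapping reasoning with reasoning. *NeurIPS*.

## A Proofs for Section 3.1

### A.1 Convex sequences

Let $\mathcal M$ be the cone of summable convex sequences, and put $M^{(k)}_i=(k+1-i)_+$. The differences $M_i-M_{i+1}$ of any $M\in\mathcal M$ decrease to zero, so $M$ is nonincreasing and nonnegative. Summing second differences twice gives

$$M=\sum_{k\ge1}c_kM^{(k)},\qquad c_k=M_k-2M_{k+1}+M_{k+2}\ge0.\tag{6}$$

**Lemma A.1.** The minimum in (2) is attained by some $M$ with $M_1\le2$. The schedule of $\tau$ has effective lag at most $\Lambda(\tau)$.

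*Proof.* A minimizing sequence is bounded in $\ell_1$ and has a pointwise convergent subsequence. By Fatou's lemma, its limit $M$ is a minimizer.

Suppose that $M_1>2$, and let $k$ be the first index with $c_k>0$. Then $M$ is affine and nonnegative on $\{1,\dots,k+1\}$, so $M_i\ge M_1/2>C_i$ for $i\le k/2+1$. These indices carry more than half of the mass of $M^{(k)}$. Subtracting a small multiple of $M^{(k)}$ therefore keeps $M$ in $\mathcal M$ and strictly reduces the objective, a contradiction.

Now define

$$m_{t,0}=M_t,\qquad m_{t,j}=M_{t-j}-M_{t-j+1}\quad(1\le j<t).\tag{7}$$

These weights are nonnegative and nonincreasing in $t$, and $\sum_{j\le i}m_{t,j}=M_{t-i}\le2$. Also $\sum_{j\le i}w_{t,j}=C_{t-i}$. Hence $X_{t,i}=|C_{t-i}-M_{t-i}|$, whose row and column sums are at most $\Lambda(\tau)$. ∎

### A.2 Proof of Theorem 3.1

Define

$$F_t(\theta)=J(\theta)-\sum_{j<t}m_{t,j}D(\theta;\theta_j),\qquad b_t=\nabla F_t(\theta_t)-g_t.$$

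By (1) and telescoping,

$$b_t=\sum_{j<t}(w_{t,j}-m_{t,j})\sum_{i=j}^{t-1}\big[g(\theta_t;\theta_{i+1})-g(\theta_t;\theta_i)\big].$$

Exchanging the sums gives

$$\|b_t\|\le\beta\sum_{i<t}X_{t,i}\|v_i\|.\tag{8}$$

Put $a_t=\sum_jm_{t,j}\in[0,2]$. Then $\nabla F_t=(1-a_t)\nabla J+\sum_jm_{t,j}\,g(\cdot\,;\theta_j)$. Since $\nabla J$ is $(L+\beta)$-Lipschitz, $\nabla F_t$ is $(3L+\beta)$-Lipschitz. Therefore

$$F_t(\theta_{t+1})\ge F_t(\theta_t)+\langle g_t+b_t,v_t\rangle-\tfrac12(3L+\beta)\|v_t\|^2.$$

Updating the weights gives

$$F_{t+1}(\theta_{t+1})=F_t(\theta_{t+1})+H_t-m_{t+1,t}D(\theta_{t+1};\theta_t),$$

where

$$H_t=\sum_{j<t}(m_{t,j}-m_{t+1,j})D(\theta_{t+1};\theta_j)\ge0.$$

Integrating (1) along a segment gives $D(\theta_{t+1};\theta_t)\le\frac\beta2\|v_t\|^2$. Since $m_{t+1,t}\le2$, we obtain

$$F_{t+1}(\theta_{t+1})-F_t(\theta_t)\ge\langle g_t,v_t\rangle-\|b_t\|\|v_t\|-\Gamma\|v_t\|^2+H_t.\tag{9}$$

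By (8) and the row and column conditions,

$$\sum_{t<T}\|b_t\|\|v_t\|\le\frac\beta2\sum_{i<t<T}X_{t,i}\big(\|v_i\|^2+\|v_t\|^2\big)\le\beta\lambda\sum_{t<T}\|v_t\|^2.$$

Summing (9) and using $F_0=J$ and $F_T\le J$ proves (3). Taking expectations gives (4).

For exact iterates with $\eta B<1$, inequality (3) and $J\le1$ give $J(\theta_t)\ge J(\theta_0)$ and $\sum_t\|g_t\|^2<\infty$. In particular $v_t\to0$. Finally,

$$\|\nabla J(\theta_t)-g_t\|\le\beta\sum_{i<t}\Big(\sum_{j\le i}w_{t,j}\Big)\|v_i\|.$$

This tends to zero for bounded ages. For an age distribution it does so by dominated convergence, since $\sum_iC_i<\infty$. ∎

**Signed rewards.** With $m=0$, the proof never uses the sign of $D$. It then gives (3) with $\lambda=\mathbb E\tau$ for mean rewards in $[-1,1]$.

### A.3 The examples

In the first two rows of the table, take $m=w$.

In the last row, step $t$ uses checkpoint $S\lfloor(t-\ell)_+/S\rfloor$. Take $m_{t,bS}=1$ for $bS<t<(b+1)S+\ell$, and let all other entries vanish. At most two entries are nonzero at each $t$. Moreover $X_{t,i}\le1$, and $X_{t,i}=0$ unless $bS\le i<t<bS+\ell$ for some $b\ge1$. The row and column sums are thus at most $\ell$.

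The remaining rows use weak duality. Given a sequence $z$ with $|z_i|\le1$, put

$$u_s=\sum_{i=1}^sz_i,\qquad P_k=\sum_{s=1}^ku_s=\langle z,M^{(k)}\rangle.\tag{10}$$

If every $P_k\ge0$, then (6) gives $\|C-M\|_1\ge\langle z,M-C\rangle\ge-\mathbb Eu_\tau$ for all $M\in\mathcal M$.

Let $z$ consist of $a$ entries $+1$, then $2a$ entries $-1$, then $a$ entries $+1$, then zeros. It satisfies $P_k\ge0$ for all $k$, $u_{3a}=-a$, $P_a=a(a+1)/2$, and $P_k=0$ for $k\ge4a$.

For constant lag, take $a=\lfloor\ell/3\rfloor$ and prepend $\ell-3a$ zeros. This gives $a\le\Lambda\le\mathbb E\tau=\ell$.

For the shifted window, take $a=\ell-1$. This gives

$$\Lambda\ge\frac{P_{\ell-1}-P_{\ell+W-1}}W=\frac{\ell(\ell-1)}{2W},$$

and $M_i=(\ell+W-i)_+/W$ attains equality.

## B Proofs for Section 3.2

Corollary 3.3 follows from Theorems 3.1 and 3.2 and the remark on signed rewards in Appendix A.2. It remains to prove Theorem 3.2.

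Let $\tau\le n$, write $\Lambda=\Lambda(\tau)>0$, and fix $\gamma>0$ with $1+4\gamma\le\eta\beta\Lambda$. We may assume that $\delta$ is sufficiently small in terms of $\tau$ and $\gamma$.

**A dual certificate.** The open $\ell_1$ ball of radius $\Lambda$ about $C$ is disjoint from the cone $\mathcal M$. By Hahn–Banach there is $z$ with $\|z\|_\infty=1$, $\langle z,M\rangle\ge0$ on $\mathcal M$, and $\langle z,C\rangle\le-\Lambda$. Weak duality makes the last inequality an equality. Define $u$ and $P$ by (10), and set both to zero at nonpositive indices. Then

$$|u_{s+1}-u_s|\le1,\qquad P_k\ge0,\qquad\mathbb Eu_\tau=-\Lambda.$$

**A periodic potential.** Choose $\rho\in(0,1/4)$ and a smooth nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi=0$ on $[0,\rho]$, $\psi(1-x)=1-\psi(x)$, and $\psi'\le1+\gamma$. For a two-sided sequence $f$ with increments in $[-1,1]$, define

$$\tilde f(k+x)=(1-\psi(x))f_k+\psi(x)f_{k+1}\qquad(k\in\mathbb Z,\ 0\le x\le1).$$

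This function is smooth, satisfies $|\tilde f'|\le1+\gamma$, and equals $f_k$ on $[k-\rho,k+\rho]$.

Let $U_0(x)=\int_{-\infty}^x\tilde u$. For $x\in[0,1]$, the numbers $a=\int_0^x(1-\psi)$ and $b=\int_0^x\psi$ lie in $[0,1/2]$. Since $U_0(k)=(P_{k-1}+P_k)/2$,

$$U_0(k+x)=(\tfrac12-a)P_{k-1}+(\tfrac12+a-b)P_k+bP_{k+1}\ge0.$$

Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $x>0$, multiply $U_0(x)$ by $\chi(\log x/\log R)$, where $R>n+1$. Because $U_0=O(x^2)$ and $U_0'=O(x)$, this increases the bound on the second derivative by only $O(1/\log R)$.

The product is supported in $[0,R^2]$. Extend it with period $R^2+1$. Then add a small positive multiple of a smooth nonnegative periodic function that vanishes exactly at multiples of the period and is constant at distance at least $1/2$ from them. For large $R$, we obtain a smooth function $U$ on a circle with a unique minimum at 0, such that

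$$|U''|\le1+2\gamma,\qquad U'(0)=0,\qquad U'=u_s\ \text{ on }[s-\rho,s+\rho]\quad(1\le s\le n).\tag{11}$$

**Realizing the potential by a policy.** Let $\mathcal Y$ be a set of equally spaced points on the circle. For $\omega\in(0,1]$, define the distribution $\nu_x(y)\propto e^{-U(x-y)/\omega}$ on $\mathcal Y$, and put

$$\Phi(x,x')=-\omega\sum_y\nu_{x'}(y)\,\partial_x\log\nu_x(y)=\sum_y\big(\nu_{x'}(y)-\nu_x(y)\big)U'(x-y).$$

Fix $\omega$ and let $|\mathcal Y|\to\infty$. The Riemann sums converge uniformly, together with their first derivatives. The limit of $\Phi$ is $\mathbb EU'(x-x'+\xi)$, where $\xi$ has density proportional to $e^{-U/\omega}$; here we used $\mathbb EU'(\xi)=0$.

Both partial derivatives of this limit are bounded by $1+2\gamma$. As $\omega\to0$, the variable $\xi$ concentrates at 0. Choosing $\omega$ small and then $\mathcal Y$ large therefore gives, for all $x,x'$,

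$$|\Phi(x,x')-U'(x-x')|\le\delta,\qquad|\partial_x\Phi|,\ |\partial_{x'}\Phi|\le1+3\gamma.\tag{12}$$

**The bandit.** Define

$$f_t=\Lambda+\mathbb Eu_{\min(\tau,t)}\quad(t\ge0),\qquad f_t=(\Lambda+t)_+\quad(t<0).$$

The increments of $f$ lie in $[-1,1]$, and $f_t=0$ for $t\ge n$. So $\tilde f$ has compact support and vanishes on $[n-\rho,\infty)$. For small $\alpha\in(0,\delta/2]$, set

$$h=\sqrt{\alpha\eta\Lambda},\qquad x=\theta/h,\qquad p(x)=\frac{(1-\delta)\exp\big(\alpha\int_0^x\tilde f\big)}{\cosh(\alpha^2x)}.$$

The bandit has three kinds of actions:

- one action with reward 1 and probability $p(x)$;
- actions $y\in\mathcal Y$, with reward $2\alpha\omega/\delta$ and probability $\frac\delta2\nu_x(y)$;
- one action with reward 0 and the remaining probability, which is positive for small $\alpha$.

Then $J(\theta)=p(x)+\alpha\omega$ and $g(\theta;\theta')=(\alpha/h)\Psi(x,x')$, where

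$$\Psi(x,x')=p(x')\big[\tilde f(x)-\alpha\tanh(\alpha^2x)\big]-\Phi(x,x').$$

We have $p\le1$ and $|p'|=O(\alpha)$ uniformly. For small $\alpha$, (12) gives $|\partial_x\Psi|\le2(1+4\gamma)$ and $|\partial_{x'}\Psi|\le1+4\gamma$. Since $\alpha/h^2=1/(\eta\Lambda)$, the problem is $(2\beta,\beta)$-regular, and hence $(L,\beta)$-regular.

**The trajectory.** Start at $x_0=0$, so that $J(\theta_0)\ge1-\delta$. The iteration is

$$x_{t+1}-x_t=\Lambda^{-1}\,\mathbb E\,\Psi\big(x_t,x_{(t-\tau)_+}\big).$$

We show by induction that every increment is within $\rho/n$ of 1. Suppose that this holds before step $t$.

For $s\le n$, the difference $x_t-x_{(t-s)_+}$ is within $\rho$ of $\min(s,t)$, and it is zero when $\min(s,t)=0$. By (11), $U'$ equals $u_{\min(s,t)}$ there.

Similarly $\tilde f(x_t)=f_t$. Indeed, $|x_t-t|\le\rho$ for $t\le n$, and $x_t\ge n-\rho$ afterwards. If $f_t\ne0$, then $t<n$, so $p(x_j)=1-\delta+O(\alpha)$ for all $j\le t$. Consequently

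$$\mathbb E\,\Psi\big(x_t,x_{(t-\tau)_+}\big)=f_t-\mathbb Eu_{\min(\tau,t)}+O(\delta)=\Lambda+O(\delta),$$

with constants depending only on $\tau$ and $\gamma$. For small $\delta$, the next increment is within $\rho/(2n)$ of 1. The induction therefore closes, even with an extra perturbation of size $\rho/(2n)$ per step.

It follows that $x_t\to\infty$, so $p(x_t)\to0$ and $J(\theta_t)\to\alpha\omega\le\delta$.

**Signed rewards.** Take $z\equiv1$, so that $u_s=s_+$ and $P_k\ge0$. Replace $\Lambda$ by $\mathbb E\tau$, and negate the rewards on $\mathcal Y$. This reverses the sign of $\Phi$ in $\Psi$. With $f_t=\mathbb E\tau-\mathbb Eu_{\min(\tau,t)}$ for $t\ge0$, the same argument gives $J(\theta_t)\to-\alpha\omega$. The initial reward is at least $1-2\delta$, so halving $\delta$ completes the proof. ∎

## C Proofs for Section 3.3

Take $M_i=(1-1/W)^{i-\ell}$ and define $m$ by (7). Then $M_i=C_i$ for $i\ge\ell$. For $i\le\ell$, Bernoulli's inequality gives $0\le M_i-C_i\le2\ell/W$, so $M_1\le2$. Also $m_{t+1,j}=(1-1/W)m_{t,j}$.

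Set $v_t=0$ for $t<0$, and write $c=\beta\ell/W$ and $d_t=d(\theta_t)$. Define

$$\bar D_t=\sum_{j<t}m_{t,j}D(\theta_t;\theta_j),\qquad Q_t=\sum_{i=1}^\ell\|v_{t-i}\|^2,\qquad R_t=2c\sum_{i=1}^\ell(\ell+1-i)\|v_{t-i}\|^2.$$

Our energy is

$$\mathcal E_t=d_t+Z_t,\qquad Z_t=(1+1/W)\bar D_t+R_t.$$

**The energy decreases.** By (8), $\|b_t\|\le2c\sum_{i=1}^\ell\|v_{t-i}\|$. Hence

$$\|b_t\|\|v_t\|\le cQ_t+c\ell\|v_t\|^2,\qquad\|b_t\|^2\le4c^2\ell Q_t.$$

The geometric decay of $m$ and the definition of $R_t$ give

$$H_t\ge\frac{\bar D_{t+1}-\beta\|v_t\|^2}W,\qquad R_t-R_{t+1}=2cQ_t-2c\ell\|v_t\|^2.$$

Substitute these into (9), using $F_t(\theta_t)=J^\star-d_t-\bar D_t$ and $\beta/W\le c\ell$. Since $\eta^{-1}=2\Gamma+8c\ell$,

$$\mathcal E_t-\mathcal E_{t+1}\ge\big(\eta^{-1}-\Gamma-4c\ell\big)\|v_t\|^2+cQ_t+\frac{\bar D_t}W=\frac\eta2\|g_t\|^2+cQ_t+\frac{\bar D_t}W.$$

We have $\eta\|b_t\|^2\le cQ_t/2$, $R_t\le WcQ_t$, and $\|\nabla F_t(\theta_t)\|^2\le2\|g_t\|^2+2\|b_t\|^2$. Therefore

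$$\mathcal E_t-\mathcal E_{t+1}\ge\frac\eta4\|\nabla F_t(\theta_t)\|^2+\frac{Z_t}{2W}.\tag{13}$$

In particular $d_t\le\mathcal E_t\le\mathcal E_0=d_0$, so (5) applies at every iterate.

**Bounding the gap.** Fix a prompt, and let $q$ be the probability of its nonoptimal responses. The score has conditional mean zero. The best response therefore contributes at most $Gq$ to the expected norm of the score, and so do the other responses together. Averaging over prompts gives

$$\mathbb E_{\pi_\theta}\|\nabla\log\pi_\theta\|^2\le V\,d(\theta),\qquad V=2G^2/\Delta.$$

For $a,b>0$ we have

$$|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2,\qquad(\sqrt a-\sqrt b)^2\le a-b-b\log(a/b).$$

Apply these to $\nabla_\theta D=\sum\mu\,(\pi_\theta-\pi_{\theta'})\nabla\log\pi_\theta$. By Cauchy–Schwarz,

$$\|\nabla_\theta D\|\le2\sqrt{V\,d(\theta)\,D}+GD.$$

Since the weights $m_{t,j}$ sum to at most 2,

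$$\kappa d_t\le\|\nabla J(\theta_t)\|\le\|\nabla F_t(\theta_t)\|+2\sqrt{2Vd_t\bar D_t}+G\bar D_t.$$

The middle term on the right is at most $\kappa d_t/2+4V\bar D_t/\kappa$. Rearranging gives

$$\mathcal E_t\le\frac2\kappa\|\nabla F_t(\theta_t)\|+AZ_t.\tag{14}$$

**Counting steps.** One of the two terms in (14) is at least $\mathcal E_t/2$. By (13), each step decreases $\mathcal E_t$ either by at least $\eta\kappa^2\mathcal E_t^2/64$ or by at least $\mathcal E_t/(4AW)$.

A step of the first kind increases $1/\mathcal E_t$ by at least $\eta\kappa^2/64$. A step of the second kind decreases $\log\mathcal E_t$ by at least $1/(4AW)$. Recall that $\mathcal E_0\le1$. If $\mathcal E_t>\epsilon$, there have been fewer than $64/(\eta\kappa^2\epsilon)$ steps of the first kind and fewer than $4AW\log(1/\epsilon)$ of the second. This proves Theorem 3.4. ∎

## D Proofs for Section 3.4

For softmax policies, with $q_t=\sum_jw_{t,j}\pi_j$,

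$$g_t=q_t\odot\mu-\langle q_t,\mu\rangle\pi_t.\tag{15}$$

The coordinates of $g_t$ sum to zero, so the sum of the logits is conserved.

Since $\operatorname{diag}(q)-qq^\top\preceq I/2$ for every distribution $q$, we may take $L=1/2$. The Jacobian of $g(\theta;\theta')$ in $\theta'$ is

$$\sum_a\pi_{\theta'}(a)\mu(a)(e_a-\pi_\theta)(e_a-\pi_{\theta'})^\top.$$

By Cauchy–Schwarz its norm is at most $\sqrt2\cdot\sqrt{1/2}$. So we may take $\beta=1$ and $\Gamma=9/4$.

### D.1 Proof of Theorem 3.5

In both parts $g_t\to0$: in (a) by Theorem 3.1, and in (b) by (15). Bounded ages then imply $q_t(a)/\pi_t(a)\to1$, and hence

$$g_t(a)=\pi_t(a)\big(\mu(a)-J(\theta_t)+o(1)\big).\tag{16}$$

**Part (a).** Applying (16) to the most probable arm shows that the distance from $J(\theta_t)$ to the set of arm means tends to zero. The increments of $J(\theta_t)$ also tend to zero. So $J(\theta_t)\to\mu(j)$ for some $j$, and (16) gives $\pi_t(j)\to1$.

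Suppose that $j\ne1$. By (16), the logits of arms better than $j$ eventually increase, and those of worse arms eventually decrease. Since $\pi_t(1)/\pi_t(j)\to0$, we have $\theta_t(j)\to\infty$. Conservation of the sum forces $\theta_t(a)\to-\infty$ for some worse arm $a$. By (16), this requires $\sum_t\pi_t(a)=\infty$.

Eventually $\pi_t(1)\ge\pi_t(a)$, so $\sum_t\pi_t(1)=\infty$ and $\theta_t(1)\to\infty$. Every arm worse than $j$ then has probability $o(\pi_t(1))$. Thus $g_t(j)=-\sum_{a'\ne j}g_t(a')<0$ for large $t$, which contradicts $\theta_t(j)\to\infty$.

**Part (b).** For $a\ne1$, put $z_t(a)=(\mu(1)-\mu(a))\pi_t(a)/\pi_t(1)$. Let $z_t=\sum_{a\ne1}z_t(a)=d(\theta_t)/\pi_t(1)$.

By (16), $g_t(a)=-(1+o(1))z_t(a)$, and therefore $g_t(1)=(1+o(1))z_t$. Since $z_{t+1}(a)=z_t(a)e^{\eta(g_t(a)-g_t(1))}$,

$$z_t-z_{t+1}=(\eta+o(1))\Big(z_t^2+\sum_{a\ne1}z_t(a)^2\Big).$$

So $1/z_{t+1}-1/z_t$ lies between $\eta-o(1)$ and $2\eta+o(1)$. Summing over $t$ proves the claim. ∎

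### D.2 Proof of Theorem 3.6

Fix a sufficiently small $\delta\le\epsilon/3$. Call a distribution *$i$-pure* if each arm other than $i$ has probability less than $\delta$.

By (15), training on a fixed full-support mixture $q$ performs the update

$$\theta\leftarrow\theta+h(\hat q-\pi_\theta),\qquad h=\eta\langle q,\mu\rangle\le1,\qquad\hat q=\frac{q\odot\mu}{\langle q,\mu\rangle}\le1.25\,q.$$

This is gradient descent on the convex, $\frac12$-smooth function $\mathrm{KL}(\hat q\|\pi_\theta)$. After $s$ steps from $\pi$, the standard bound for gradient descent gives a divergence of at most $\|\log(\hat q/\pi)\|^2/(2hs)$. Thus the policy converges to $\hat q$, uniformly over starting points in any compact subset of the open simplex. We say that a policy $\pi$ *fits* $q$ if $\pi(a)/\hat q(a)\in[0.9,1.1]$ for every $a$.

**Available mixtures.** Suppose that $p^i$ is $i$-pure for $i=1,2,3$. We claim that every distribution $q$ with all coordinates at least $\delta$ is a mixture of them.

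By diagonal dominance, $q=\sum_ic_ip^i$ for some real coefficients, which sum to 1. If the smallest coefficient $c_a$ were negative, the positive ones would sum to at most $1+2|c_a|$. Then

$$q(a)\le-|c_a|(1-2\delta)+\delta(1+2|c_a|)<\delta,$$

a contradiction.

**Start-up.** Take $\pi_0\propto(\zeta,\delta/2,1)$, and choose an integer $b$ with $(\delta/2)(9/8)^b>1/\delta$. For small $\zeta>0$, the policy $\pi_0$ is 3-pure and the normalization of $\pi_0\odot\mu^b$ is 2-pure. A sufficiently high power of $\mu$ gives a 1-pure distribution.

RE($S$) with large $S$ approximates these finitely many successive reweightings arbitrarily well. Purity is an open condition, so a finite start-up produces checkpoints of all three kinds.

**Renewing a vertex.** Let $(i,j,k)$ be an ordering of the arms, and write $x=\pi(j)/\pi(i)$ and $y=\pi(k)/\pi(i)$.

First train on $q(i)=q(j)=(1-\delta)/2$, $q(k)=\delta$, until the policy fits $q$. At that point $1/2\le x\le2$ and $y\le4\delta$.

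Next train on $q(i)=1-2\delta$, $q(j)=q(k)=\delta$, until $x\le1.95\delta$. Put $a=\hat q(j)-\pi(j)$ and $a'=\hat q(k)-\pi(k)$. One step changes $\log x$ by $h(2a+a')$ and $\log y$ by $h(a+2a')$. Writing $+$ for the next iterate, we get

$$\log\frac{x^+}x\le h\big(3.75\delta-2\pi(j)\big),\qquad\log\frac{(y^2/x)^+}{y^2/x}=3ha'\le3.75h\delta.\tag{17}$$

During the first $\lceil80/(h\delta)\rceil$ steps, the second inequality gives $y\le C_0\delta\sqrt x$ for an absolute constant $C_0$. While $1.95\delta<x\le2$, it follows for small $\delta$ that

$$\pi(j)=\frac x{1+x+y}\ge\max\{1.925\delta,\ x/4\}.$$

The first inequality in (17) now gives $\log(x^+/x)\le-h\pi(j)/20\le-hx/80$. So $x$ decreases, and $1/x$ grows by at least $h/80$ per step. The phase therefore ends within $\lceil80/(h\delta)\rceil$ steps, at a checkpoint with

$$\pi(j)\le1.95\delta,\qquad\pi(k)\le2C_0\delta^{3/2}.$$

Average the checkpoints obtained from $(i,j,k)$ and $(i,k,j)$. Each arm other than $i$ has probability at most $0.975\delta+C_0\delta^{3/2}<\delta$, so the average is $i$-pure.

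**The schedule.** A *round* performs the renewal for all six orderings and then trains on $(\delta,\delta,1-2\delta)$ for $n_0$ steps. Every training distribution used has all coordinates at least $\delta$. It is therefore a mixture of checkpoints from the preceding round, or from the start-up in the first round.

The policies fitting any of these finitely many distributions form a compact subset of the open simplex. The second phase of a renewal has bounded length and bounded logit increments, so it also ends in a fixed compact subset. By uniform convergence, every renewal has bounded length, and the last phase of a round fits its distribution from a bounded number of steps onward. These bounds do not depend on $n_0$ once $n_0$ is large.

Hence rounds have bounded length, and so the ages are bounded. In each round, all but a number of steps independent of $n_0$ fit $(\delta,\delta,1-2\delta)$, which implies $\pi_t(3)\ge1-3\delta$. Taking $n_0$ large proves the theorem. ∎
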